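# Mediation Analysis with Nonlinear Effects and Selection on Gains: A Rank Condition for Covariate-by-Assignment Instruments

Claude

*Autonomous unpublished manuscript*

**Abstract**

Interactions between baseline covariates and random assignment can serve as instruments for mediators that are confounded with the outcome. Small (2011) showed that this approach tolerates effects that vary across subjects, provided that the effects are linear and that a subject's mediator level is unrelated to the gain from it. We determine when both restrictions can be removed. Suppose that $d$ mediators follow a linear or generalized linear model with covariate coefficient matrices $B_0$ under control and $B_1$ under treatment. The linear method uses the condition that $B_1-B_0$ has rank $d$. We show that if $B_1-\lambda B_0$ has rank $d$ for every complex $\lambda$, and finitely many overlap conditions hold, then natural direct and indirect effects are identified and estimable at the root-$N$ rate. Each subject may have an arbitrary response to the mediators and may select on it. The rank condition is the controllability condition of linear systems theory. It holds for almost all coefficients with $d+1$ covariates and never with $d$. For bounded convex covariate supports, we give a fixed point criterion that decides identification apart from a boundary case. We also show that the added generality does not increase sensitivity to linear modification of the direct effect, and that a second baseline measurement can replace the assumption that covariates do not modify effects.

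Keywords: Causal Inference, Mediation Analysis, Instrumental Variables, Essential Heterogeneity, Controllability.

## 1. Introduction

Randomization shows whether an intervention works, but it does not separate the pathways through which it works. In the PROSPECT trial (Bruce et al., 2004), a depression specialist assisted with the care of elderly patients, and depression scores improved. Part of the improvement may have come from greater use of antidepressants. Patients and physicians decide on antidepressant use, so it is likely to be confounded with the outcome. It is also likely to reflect how much the drug helps the particular patient. This second phenomenon is called selection on gains.

Ten Have et al. (2007), Dunn and Bentall (2007) and Albert (2008) addressed the confounding by using products of assignment and baseline covariates as instrumental variables (IVs). Small (2011) allowed each subject his or her own linear effects. He proved consistency of two stage least squares when the interactions predict the mediator (IV-A1), the covariates do not modify the mean effects (IV-A2), and there is no selection on gains (IV-A3). Reardon and Raudenbush (2013) use similar restrictions for several mediators. Fu (2024) restricts the dependence between the effect on the mediator and the remaining effects.

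Methods that permit richer effects require something else. Heckman and Vytlacil (2005) and Frölich and Huber (2017) use an instrument that is excluded from the outcome equation. Pan et al. (2024) use linear outcome regressions together with a nonlinear propensity score. D'Haultfœuille, Hoderlein and Sasaki (2024) use points at which an included instrument does not move the endogenous variable. The closest papers are Caetano and Escanciano (2021) and Bruneel-Zupanc and Beyhum (2024), which identify nonparametric models from interactions. Their general results assume completeness-type conditions, and the latter paper's result on local average effects needs a subgroup with no first stage effect. The standard rank argument for additive models (Newey, Powell and Vella, 1999) also applies to our setting, but it calls for $2d$ covariates when there are $d$ mediators.

We make three contributions. First, we give a condition on the first stage coefficients under which linearity and (IV-A3) can both be dropped, with root-$N$ estimation. The cost is one more covariate, whatever the number of mediators. No excluded instrument and no unaffected subgroup is needed. Second, we prove a converse. With only $d$ covariates, the data say nothing about the direct effect unless the covariate support reaches a point at which treatment leaves the mediator distribution unchanged. Even then, root-$N$ estimation is impossible for almost all coefficients. Third, we address violations of (IV-A2).

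Sections 2 and 3 give the notation and model, and Section 4 reviews the linear approach. Section 5 contains the main results and relates them to PROSPECT. Section 6 treats effect modification by the covariates, and Section 7 concludes.

## 2. Setup and Notation

We observe $N$ independent copies of $(Y,R,X,M)$. Here $Y$ is the outcome, $R\in\{0,1\}$ is the assignment, $X\in\mathbb R^q$ is a vector of baseline covariates and $M$ is a vector of mediators. The potential mediators are $M^{(r)}$ and the potential outcomes are $Y^{(r,m)}$, with $M=M^{(R)}$ and $Y=Y^{(R,M)}$. The assignment is independent of $X$ and all potential variables, and $\pi=P(R=1)\in(0,1)$ is known. All means that appear are assumed finite.

The density $f$ of $X$ is positive and continuous on an open convex set $\mathcal X$ and is zero elsewhere. The effect of assignment given the covariates is
$$\Delta(x)=E(Y\mid R=1,X=x)-E(Y\mid R=0,X=x).$$
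It equals $E(\tilde Y\mid X=x)$, where $\tilde Y=Y(R-\pi)/\{\pi(1-\pi)\}$. We call a function *locally bounded* if it is Borel and bounded on bounded sets.

## 3. Model

We suppose that
$$Y^{(r,m)}=U+\theta_R\,r+\theta_M(m).\tag{1}$$
The variables $U$ and $\theta_R$ and the function $\theta_M(\cdot)$ vary across subjects. The function may be nonlinear, and the mediators may interact with one another. The dependence of $U$ on the covariates, mediators and effects is unrestricted. The natural direct effect is $\bar\theta_R=E(\theta_R)$. The natural indirect effect is $E\{\Delta(X)\}-\bar\theta_R$, so it is identified exactly when $\bar\theta_R$ is.

We make two assumptions.

**(IV-B1)** $E(M\mid R=r,X=x)=g(S_r(x))$, where $g$ is a known link and $S_r(x)=\alpha_r+B_rx\in\mathbb R^d$. The parameter $\gamma=(\alpha_0,\alpha_1,B_0,B_1)$ is identified, and $B_0$ and $B_1$ have rank $d$.

**(IV-B2)** $E(\theta_R\mid X)=\bar\theta_R$, and there is an unknown locally bounded function $K$ such that $E\{\theta_M(M^{(r)})\mid X\}=K(S_r(X))$ for $r=0,1$.

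(IV-B1) is the usual first stage: a linear, logistic or multinomial regression on $R$, $X$ and their products. (IV-B2) is an index restriction of the kind used by Heckman and Vytlacil (2005). Given (IV-B1), it follows from Small's assumptions, since linear effects with (IV-A2) and (IV-A3) give $K(s)=b^Tg(s)$ for a vector $b$.

The second part of (IV-B2) also holds whenever
$$M^{(r)}=\mathfrak m(S_r(X),V)\quad\text{and}\quad(\theta_M,V)\text{ is independent of }X,$$
with $K(s)=E\{\theta_M(\mathfrak m(s,V))\}$ assumed locally bounded. The disturbance $V$ may have any dimension and any dependence on $\theta_M$. Subjects may therefore select on their gains, by a mechanism common to both arms.

Randomization and (IV-B2) give
$$\Delta(x)=\bar\theta_R+K(S_1(x))-K(S_0(x))\quad\text{for almost every }x\in\mathcal X.\tag{2}$$

## 4. Review of the Linear Instrumental Variables Approach

If $g$ is the identity and $K(s)=b^Ts$, then (2) is linear in $x$ with slope $(B_1-B_0)^Tb$. Thus $b$ and $\bar\theta_R$ are identified when $B_1-B_0$ has rank $d$, and $q=d$ covariates can suffice.

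This conclusion depends on the form of $K$. Take $d=q=1$, $\mathcal X=(1,3)$, $S_0(x)=x$ and $S_1(x)=2x$, so that the interaction is strong. Adding $c\log_2s$ to $K(s)$ and subtracting $c$ from $\bar\theta_R$ leaves (2) unchanged, for every $c$. We show in Section 5.4 that for a binary mediator, selection on gains alone can produce this change.

## 5. Nonparametric Instrumental Variables Approach

The rank condition of Section 4 is the case $\lambda=1$ of the following.

**(IV-B3)** $B_1-\lambda B_0$ has rank $d$ for every complex number $\lambda$.

We call $\lambda$ *exceptional* if the rank is less than $d$. In coordinates where $B_0=(I,0)$ and $B_1=(F,G)$, (IV-B3) is the test of Hautus (1969) for controllability of the pair $(F,G)$.

If $q=d$, the polynomial $\det(B_1-\lambda B_0)$ has a root, so (IV-B3) fails. If $q\ge d+1$, it holds for almost all $(B_0,B_1)$. To see this, take the minors of $B_1-\lambda B_0$ formed from columns $1,\dots,d$ and $2,\dots,d+1$, as polynomials in $\lambda$ of formal degree $d$. Their resultant is a polynomial in the entries of $B_0$ and $B_1$. It is nonzero when the first $d+1$ columns of these matrices are $(I,0)$ and $(0,I)$, since the minors are then $(-\lambda)^d$ and $1$.

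### 5.1 Reduction of the first stage

A *system* is a triple $(\mathcal X,S_0,S_1)$, where $\mathcal X\subset\mathbb R^q$ is open and convex and $S_0,S_1$ are affine maps of $\mathbb R^q$ onto $\mathbb R^d$. We allow empty sets and dimension zero. A function $K$ is a *$c$-solution* if
$$K(S_1(x))-K(S_0(x))=c\quad\text{for all }x\in\mathcal X.\tag{3}$$
By (2), a $1$-solution lets the indirect effect imitate a direct effect.

We simplify a system by the staircase reduction for matrix pencils (Van Dooren, 1979), carrying the covariate support along. Let $P$ be a linear map of $\mathbb R^q$ onto $\mathbb R^{\tilde d}$ with kernel $\ker B_0+\ker B_1$. Then
$$\tilde d=2d-\operatorname{rank}(B_0^T,B_1^T)\le d.$$
There are unique affine maps $T_0,T_1$ of $\mathbb R^d$ onto $\mathbb R^{\tilde d}$ with $T_0\circ S_0=T_1\circ S_1=P$. We write $A_r$ for the linear part of $T_r$. The *reduced system* is
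$$(\tilde{\mathcal X},\tilde S_0,\tilde S_1)=\big(S_0(\mathcal X)\cap S_1(\mathcal X),\;T_1,\;T_0\big).$$
Its domain is the overlap of the ranges of the index in the two arms.

We reduce until the maps have domain and range of the same dimension $h$. This takes at most $d+1$ steps, and none if $q=d$. In the terminal system $(\mathcal X^*,S_0^*,S_1^*)$ both maps are invertible. Put
$$\mathcal O=S_0^*(\mathcal X^*),\qquad \Lambda=S_1^*\circ(S_0^*)^{-1}.$$
The terminal form of (3) is $K(\Lambda y)-K(y)=c$ for $y\in\mathcal O$. When $h=0$, the set $\mathcal O$ is a single point if all the successive overlaps are nonempty, and is empty otherwise. When $\mathcal X$ is bounded, we let $\mathcal C$ be the compact convex set obtained in place of $\mathcal O$ by starting from the closure of $\mathcal X$.

**Proposition 1:** The exceptional values are the eigenvalues of the linear part of $\Lambda$. In particular, (IV-B3) holds if and only if $h=0$.

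**Proof:** We have $P=A_0B_0=A_1B_1$, and the rows of $P$ span the intersection of the row spaces of $B_0$ and $B_1$. Suppose $u^TB_1=\lambda u^TB_0$ for a complex vector $u\ne0$. Then $\lambda\neq0$, and $u^TB_1=v^TP$ for some $v$. Since $B_1$ and $B_0$ have full row rank, $u^T=v^TA_1$ and $\lambda u^T=v^TA_0$. Hence $v\ne0$ and $v^T(A_0-\lambda A_1)=0$.

Conversely, for any such $v$, the vector $u^T=v^TA_1$ is nonzero and satisfies $u^TB_1=\lambda u^TB_0$. Reduction therefore preserves the exceptional values. In the terminal system they are the stated eigenvalues. $\Box$

**Proposition 2:**

(a) If $K$ is a $c$-solution, the reduced system has a $c$-solution $\tilde K$ with $\sup|\tilde K|\le\sup|K|$ and
$$K=\tilde K\circ T_0\ \text{ on }S_0(\mathcal X),\qquad K=c+\tilde K\circ T_1\ \text{ on }S_1(\mathcal X).\tag{4}$$
The same is true for locally integrable functions when all equalities are read almost everywhere.

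(b) Let $\mathcal D\subset\mathbb R^q$ be compact. If $\tilde K\in C_c^\infty(\mathbb R^{\tilde d})$ satisfies the reduced equation near $S_0(\mathcal D)\cap S_1(\mathcal D)$, then some $K\in C_c^\infty(\mathbb R^d)$ satisfies (3) near $\mathcal D$.

**Proof:** For (a), consider the function $K\circ S_0=K\circ S_1-c$ on $\mathcal X$. It is unchanged by moves within $\mathcal X$ along $\ker B_0$ or along $\ker B_1$. It is therefore locally constant on each set $\mathcal X\cap\{Px=y\}$. These sets are convex, so the function equals $\tilde K\circ P$ for some $\tilde K$, which we set to zero off $P(\mathcal X)$. This gives (4). On $\tilde{\mathcal X}$, comparing the two formulas in (4) gives $\tilde K\circ T_0-\tilde K\circ T_1=c$.

In the locally integrable case, the distributional derivatives of $K\circ S_0$ vanish along both kernels, and hence along their sum. By convexity, $K\circ S_0=\tilde K\circ P$ almost everywhere. Fubini's theorem then gives (4) almost everywhere.

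For (b), compactness gives open neighborhoods $G_r$ of $S_r(\mathcal D)$ such that the reduced equation holds on $G_0\cap G_1$. Define $K=\tilde K\circ T_0$ on $G_0$ and $K=c+\tilde K\circ T_1$ on $G_1$. The definitions agree where both apply. Multiply $K$ by a smooth cutoff that is compactly supported in $G_0\cup G_1$ and equals one near $S_0(\mathcal D)\cup S_1(\mathcal D)$. For $x$ near $\mathcal D$, the left side of (3) is $c+\tilde K(Px)-\tilde K(Px)=c$. $\Box$

### 5.2 Identification

We call a function $w$ on $\mathcal X$ *balancing* if $\int w\,dx=1$ and
$$\int w(x)\{K(S_1(x))-K(S_0(x))\}\,dx=0\quad\text{for every locally bounded }K.$$
Such a function may take negative values. It reweights the trial so that assignment has no effect on the distribution of the index.

**Theorem 1:** Assume (IV-B1)–(IV-B3) and $\mathcal O\ne\emptyset$. Then there is a smooth balancing function $w$ with compact support in $\mathcal X$, depending only on $\gamma$ and $\mathcal X$, and
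$$\bar\theta_R=\int w(x)\Delta(x)\,dx.\tag{5}$$
Near the true parameter, $w=w_\gamma$ can be chosen jointly smooth in $(\gamma,x)$, with support in a fixed compact subset of $\mathcal X$. If $\mathcal X=\mathbb R^q$, then $\mathcal O\neq\emptyset$ automatically, and $K$ is also identified almost everywhere up to an additive constant.

**Proof:** Equation (5) follows from (2) once $w$ is balancing. We construct $w$ in four steps.

*(i) A closed walk.* By Proposition 1, $h=0$. There is no $1$-solution, since Proposition 2(a) would carry it to the terminal system, where the equation reads $0=1$.

Form a graph with vertex set $\mathbb R^d$ and an edge from $S_0(x)$ to $S_1(x)$ for each $x\in\mathcal X$. A walk may traverse an edge forward, with sign $+1$, or backward, with sign $-1$. If the signs of every closed walk summed to zero, the signed distance from a base vertex in each component would be a $1$-solution. Hence there is a closed walk with edges $x_1,\dots,x_n\in\mathcal X$ and signs $\epsilon_j$ such that $\nu=\sum_j\epsilon_j>0$. For every function $K$, telescoping gives
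$$\sum_j\epsilon_j\{K(S_1(x_j))-K(S_0(x_j))\}=0.\tag{6}$$

*(ii) The walk persists when $\gamma$ changes.* The requirement that consecutive edges meet is a set of $nd$ affine equations in $(x_1,\dots,x_n)$. We show that their coefficient matrix has full row rank.

Let $(u_1,\dots,u_n)$ be a left null vector, with $u_j$ attached to the vertex after edge $j$, and extend it and the signs periodically. Then
$$u_j^TB_1=u_{j-1}^TB_0\ \text{ if }\epsilon_j=1,\qquad u_j^TB_0=u_{j-1}^TB_1\ \text{ if }\epsilon_j=-1.$$
In either equation each vector determines the other, because $B_0$ and $B_1$ have full row rank. A backward step therefore undoes a forward step. Consequently $u_j=v_{H_j}$ depends only on the height $H_j$, defined by $H_0=0$ and $H_j-H_{j-1}=\epsilon_j$.

Since $\nu>0$, every integer is a height, and $v_{H+\nu}=v_H$ and $v_{H+1}^TB_1=v_H^TB_0$ for all $H$. If $\lambda^\nu=1$, the vector $\hat v=\sum_{H=0}^{\nu-1}\lambda^Hv_H$ satisfies $\hat v^T(B_1-\lambda B_0)=0$. By (IV-B3), $\hat v=0$ for all such $\lambda$. Hence every $v_H$ is zero, as required.

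Orthogonal projection of the original walk onto the solution set of these equations now gives points $x_j(\gamma)\in\mathcal X$. They are smooth in $\gamma$ near the true value and satisfy (6).

*(iii) A common covariance.* We next find a positive definite matrix $\Sigma$ with
$$B_0\Sigma B_0^T=B_1\Sigma B_1^T.\tag{7}$$
In control terminology, $\Sigma$ is an assignable covariance (Hotz and Skelton, 1987). We work backward from the terminal system, where $h=0$ and there is nothing to prove.

Suppose $\tilde\Sigma$ is positive definite and $A_0\tilde\Sigma A_0^T=A_1\tilde\Sigma A_1^T$. Draw $y$ from the centered normal law with this common covariance. Given $y$, draw $s_0$ and $s_1$ independently, with $s_r$ from the law $N(0,\tilde\Sigma)$ conditioned on $A_rs_r=y$. Each $s_r$ then has covariance $\tilde\Sigma$, and the pair is nondegenerate on the subspace $\{A_0s_0=A_1s_1\}$. This subspace contains the range of $x\mapsto(B_0x,B_1x)$. Both have dimension $2d-\tilde d$, so they are equal. Lift $(s_0,s_1)$ linearly to $\mathbb R^q$, and add an independent nondegenerate normal vector on $\ker B_0\cap\ker B_1$. The covariance of the result is positive definite and satisfies (7).

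To obtain smooth dependence on $\gamma$, we use the following fact. If $\mathcal X=\mathbb R^q$, every reduced domain is a whole space, so repeated use of (4) shows that every $0$-solution is constant. Apply this with $\alpha_0=\alpha_1=0$ and $K(s)=s^TQs$. It shows that $Q\mapsto B_1^TQB_1-B_0^TQB_0$ is injective on symmetric matrices. The adjoint map $\Sigma\mapsto B_1\Sigma B_1^T-B_0\Sigma B_0^T$ is therefore onto. Projecting $\Sigma$ onto the kernel of this map gives a smooth, positive definite solution $\Sigma(\gamma)$ of (7) near the true value.

*(iv) Smoothing the walk.* Let $\xi$ have a smooth, spherically symmetric density supported in the unit ball, and let $\phi$ be the density of $\Sigma^{1/2}\xi$. The characteristic function of $B_r\Sigma^{1/2}\xi$ depends on $r$ only through $B_r\Sigma B_r^T$. By (7), the two vectors $B_r\Sigma^{1/2}\xi$ have the same law. Scale $\Sigma$ down until the support of each $\phi(\cdot-x_j)$ lies in $\mathcal X$, and put
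$$w(x)=\nu^{-1}\sum_j\epsilon_j\,\phi(x-x_j).$$
Then $\int w\,dx=1$. Applying (6) to $\bar K(s)=E\{K(s+B_0\Sigma^{1/2}\xi)\}$ shows that $w$ is balancing. Steps (ii) and (iii) give the smoothness in $\gamma$.

Finally, let $\mathcal X=\mathbb R^q$. Since $\bar\theta_R$ is identified, two candidates for $K$ differ by an almost everywhere $0$-solution. Repeated use of (4) shows that this difference is constant almost everywhere. $\Box$

Convex combinations of balancing functions are balancing. A partition of unity in $\gamma$ therefore joins the local families into a single family $w_\gamma$, which can be specified without knowing the true parameter.

### 5.3 Estimation

We estimate (5) by cross-fitting (Chernozhukov et al., 2018). Split the sample into two halves. For subject $i$, let $\hat f_i$ and $\hat\Delta_i$ be estimates of $f$ and $\Delta$ computed from the other half. Let $\hat\gamma$ be the first stage estimate, and define
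$$\hat\theta_R=\frac1N\sum_{i=1}^N\left[\int w_{\hat\gamma}\hat\Delta_i\,dx+\frac{w_{\hat\gamma}(X_i)}{\hat f_i(X_i)}\{\tilde Y_i-\hat\Delta_i(X_i)\}\right].$$
Let $\mathcal D\subset\mathcal X$ be a compact set containing the supports in Theorem 1, and let $\|\cdot\|$ be the norm of $L^2(\mathcal D)$. We use the following regularity conditions.

**(E-1)** $\hat\gamma-\gamma=N^{-1}\sum_i\iota_i+o_p(N^{-1/2})$, where the $\iota_i$ are independent copies of a centered, square integrable function $\iota$ of one observation. Also, $E(Y^2\mid X)$ is bounded on $\mathcal D$.

**(E-2)** The $\hat f_i$ are bounded away from zero on $\mathcal D$. Both $\|\hat f_i-f\|$ and $\|\hat\Delta_i-\Delta\|$ are $o_p(1)$, and their product is $o_p(N^{-1/2})$.

If $f$ is estimated at a parametric rate, (E-2) asks only for consistency of $\hat\Delta_i$, and $K$ need not be smooth. Otherwise it can be met when $f$ and $\Delta$ are Hölder of order greater than $q/2$.

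**Theorem 2:** Under the conditions of Theorem 1 and (E-1)–(E-2), $\sqrt N(\hat\theta_R-\bar\theta_R)$ converges in law to a centered normal distribution with variance
$$\operatorname{Var}\left[\frac{w_\gamma(X)}{f(X)}\{\tilde Y-\Delta(X)\}+a^T\iota\right],\qquad a=\int(\partial_\gamma w_\gamma)\,\Delta\,dx.$$

**Proof:** Let $J(v)$ be the statistic $\hat\theta_R$ with $w_{\hat\gamma}$ replaced by a fixed bounded function $v$ supported in $\mathcal D$. We claim that
$$J(v)=\int v\Delta\,dx+\frac1N\sum_i\frac{v(X_i)}{f(X_i)}\{\tilde Y_i-\Delta(X_i)\}+o_p(N^{-1/2}).$$
Condition on one half of the sample. In the other half, the difference between corresponding summands has mean $\int v(\Delta-\hat\Delta_i)(f/\hat f_i-1)\,dx$, which is $o_p(N^{-1/2})$ by (E-2). Its variance is at most a constant times $\|\hat f_i-f\|^2+\|\hat\Delta_i-\Delta\|^2=o_p(1)$. Chebyshev's inequality proves the claim.

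The second derivatives of $w_\gamma$ in $\gamma$ are uniformly bounded near the true value, so those of $J(w_\gamma)$ are uniformly $O_p(1)$. Thus
$$\hat\theta_R=J(w_\gamma)+J(\partial_\gamma w_\gamma)^T(\hat\gamma-\gamma)+O_p(N^{-1}).$$
Apply the claim to $w_\gamma$ and to each component of $\partial_\gamma w_\gamma$. The result follows from (5), (E-1) and the central limit theorem. $\Box$

If $E(Y^2)<\infty$, then $N^{-1}\sum_i\tilde Y_i-\hat\theta_R$ is likewise a root-$N$, asymptotically normal estimate of the indirect effect.

### 5.4 Necessity of the conditions

For the negative results, the model must be able to generate the functions $K$ that we construct.

**(AA)** For each $K_*\in C_c^\infty(\mathbb R^d)$, there is a bounded random function $\theta_*$ with $E\{\theta_*(M^{(r)})\mid X\}=K_*(S_r(X))$ for $r=0,1$.

This holds in the two leading cases.

- For continuous mediators $M^{(r)}=S_r(X)+V$, take $\theta_*(m)=K_*(m-V)$.
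- For binary mediators $M_j^{(r)}=1\{V_j\le S_{rj}(X)\}$, where $V$ is independent of $X$ and has a positive continuous density $f_V$, take $\theta_*(m)=m_1\cdots m_d\,(\partial_1\cdots\partial_dK_*)(V)/f_V(V)$.

With one binary mediator, $\theta_*$ is linear in $m$ and independent of $X$. The models constructed in part (b) below then preserve Small's outcome model and (IV-A2), and give up only (IV-A3).

**Theorem 3:** Assume (IV-B1) and (IV-B2), and let $\mathcal X$ be bounded.

(a) If $\Lambda$ has a fixed point in $\mathcal O$, then $\bar\theta_R$ is identified.

(b) If (AA) holds and $\Lambda$ has no fixed point in $\mathcal C$, then every real number is the direct effect of a model that satisfies (IV-B1) and (IV-B2) and has the same distribution of the observed data.

(c) Suppose that (AA) holds, that some exceptional $\lambda$ has $|\lambda|\ne1$, and that $Y$ given $(R,X,M)$ is normal with constant variance $\sigma^2>0$. For each $C>0$ there is a $K_*\in C_c^\infty(\mathbb R^d)$ with the following property. For every $N$, there is a model with the same first stage and with $K$ replaced by $K+CN^{-1/2}K_*$, such that any estimator of $\bar\theta_R$ errs by at least $C/(2\sqrt N)$ with probability at least $1/4$, under this model or under the true one.

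**Proof:** For (a), suppose that two models have the same observed distribution and different direct effects. A multiple of the difference of their functions $K$, set to zero outside a bounded set, is a bounded almost everywhere $1$-solution. By Proposition 2(a), there is a bounded $K^*$ with $K^*(\Lambda y)-K^*(y)=1$ almost everywhere on $\mathcal O$. For each $k$, the points $y$ with $y,\Lambda y,\dots,\Lambda^{k-1}y\in\mathcal O$ form a neighborhood of the fixed point. For almost every such $y$, $K^*(\Lambda^ky)-K^*(y)=k$. This contradicts boundedness.

Parts (b) and (c) use one perturbation. Given $K_*$, a corresponding $\theta_*$ and a real number $t$, put $e(x)=K_*(S_1(x))-K_*(S_0(x))-1$ and
$$\theta_M'=\theta_M+t\theta_*,\qquad U'=U-t\theta_*(M^{(0)}),$$
$$\theta_R'=\theta_R-t\{\theta_*(M^{(1)})-\theta_*(M^{(0)})\}+t\,e(X).$$
The new model satisfies (IV-B2) with function $K+tK_*$ and direct effect $\bar\theta_R-t$. It has the same $(R,X,M)$, and its observed outcome is $Y+tR\,e(X)$.

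For (b), it suffices to find $K_*$ with $e=0$ on $\mathcal X$. By Proposition 2(b), we need only a smooth, compactly supported $K^*$ with $K^*(\Lambda y)-K^*(y)=1$ near $\mathcal C$. If $\mathcal C$ is empty, take $K^*=0$.

Otherwise, $\{\Lambda y-y:y\in\mathcal C\}$ is a compact convex set that excludes zero. There is then a linear function $\ell$ such that $\ell(\Lambda y)-\ell(y)$ is bounded below by a positive constant on a bounded neighborhood of $\mathcal C$. Let $\chi$ be smooth, compactly supported in that neighborhood, and equal to one near $\mathcal C$. Put
$$K^*(y)=\sum_{j\ge1}\prod_{i=1}^j\chi(\Lambda^{-i}y).$$
Since $\ell$ increases by at least a fixed amount at each step, an orbit can remain in the support of $\chi$ for only a bounded number of consecutive steps. The sum is therefore finite, smooth and compactly supported. It satisfies $K^*(\Lambda y)=\chi(y)\{1+K^*(y)\}$, which is the required equation near $\mathcal C$.

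For (c), let $u^TB_1=\lambda u^TB_0$ with $u\ne0$. Since $\lambda\neq1$, there is a complex constant $z$ with
$$u^TS_1(x)-z=\lambda\{u^TS_0(x)-z\}.$$
The function $L(s)=\log|u^Ts-z|/\log|\lambda|$ thus satisfies $L\circ S_1-L\circ S_0=1$ almost everywhere.

Let $\rho_k$ be smooth, nondecreasing and $1$-Lipschitz, equal to the identity on $[-k,k]$, and constant on each side beyond $\pm(k+1)$. Let $K_*$ be $\rho_k\circ L$ times a smooth cutoff equal to one on $S_0(\mathcal X)\cup S_1(\mathcal X)$. Then $K_*\in C_c^\infty$, and almost everywhere $|e|\le1$ and $e\to0$ as $k\to\infty$.

Choose $k$ so that $\pi C^2E\{e(X)^2\}\le\sigma^2$, and take $t=C/\sqrt N$. The Kullback–Leibler divergence between the two samples is $N\pi t^2E\{e(X)^2\}/(2\sigma^2)\le1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$. The direct effects differ by $t$, so the two probabilities of an error of at least $t/2$ sum to at least $1/2$. $\Box$

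Parts (a) and (b) leave open only the case in which $\Lambda$ has a fixed point in $\mathcal C$ but none in $\mathcal O$. In that case, any open convex enlargement of the closure of $\mathcal X$ gives (a), and any open convex set with closure inside $\mathcal X$ gives (b). Under (IV-B3), the theorems therefore leave almost no middle ground. With overlap there is a root-$N$ estimator, and with strictly failing overlap there is no information.

When $q=d$, a fixed point of $\Lambda$ corresponds to a covariate value with $S_1(x)=S_0(x)$. Identification from such points is familiar from Torgovitsky (2015), D'Haultfœuille and Février (2015) and D'Haultfœuille, Hoderlein and Sasaki (2024). Part (b) shows that such a point is necessary here. Part (c) shows that it does not give locally uniform root-$N$ estimation whenever $|\det B_1|\ne|\det B_0|$.

### 5.5 Application to the PROSPECT setting

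For a single mediator such as antidepressant use, (IV-B3) says that the covariate coefficient vectors in the two arms are not proportional. The overlap condition says that the ranges of the probability of use in the two arms intersect.

The simplest closed walk involves three types of patient. Suppose that their probabilities of use under control and treatment are $(0.2,0.5)$, $(0.5,0.8)$ and $(0.2,0.8)$. The direct effect is then the effect of assignment in the first type, plus that in the second, minus that in the third. The covariates used by Small (2011) are discrete, so applying Theorem 1 to PROSPECT would require continuous ones. We have not reanalyzed those data.

For two mediators and three covariates, let $S_0(x)=(x_1,x_2)$ and $S_1(x)=(x_2,x_3)$. Suppose $\mathcal X=\{x:x_2-x_1>1/2,\ x_3-x_2>1/2\}$, so that treatment raises both indices in every subgroup. If $K$ and $\Delta$ are continuous, then
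$$\bar\theta_R=\Delta(0,2,3)+\Delta(2,3,5)+\Delta(3,5,7)-\Delta(0,2,5)-\Delta(2,5,7),$$
whatever the form of $K$.

## 6. Sensitivity Analysis

We now relax the assumption that the covariates do not modify the effects. Following Small (2011), replace the first part of (IV-B2) by
$$E(\theta_R\mid X)=\bar\theta_R+\tau_R^T(X-\mu),\qquad\mu=E(X).\tag{8}$$
A specified modification of the mediator effect can be subtracted from the outcome beforehand, as in that paper. The affine set $\mathcal Z=\{x\in\mathbb R^q:S_1(x)=S_0(x)\}$ is nonempty by (IV-B3). Let $x^*$ be its closest point to $\mu$. This point need not lie in $\mathcal X$.

**Proposition 3:** Assume the conditions of Theorem 1, modified by (8), with $|\tau_R|\le\delta$. There is a balancing function $w$ for which $\bar\theta_R$ lies in the interval
$$\int w\Delta\,dx\ \pm\ \delta\,|x^*-\mu|.$$
Suppose further that $M^{(r)}=S_r(X)+V$ and that in truth $\tau_R=0$. Then every point of the interval is attained by a model with the same observed distribution and $|\tau_R|\le\delta$, in which $\theta_M$ is changed only by a nonrandom linear function.

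**Proof:** Take $w_0$ from Theorem 1. Balancing of linear functions gives $\int xw_0\,dx\in\mathcal Z$. Hence $v=x^*-\int xw_0\,dx$ satisfies $B_0v=B_1v$. For small $t>0$, the translate $w_0(\cdot-tv)$ is supported in $\mathcal X$ and is balancing, since both indices shift by the same vector. Thus
$$w=w_0+\{w_0(\cdot-tv)-w_0\}/t$$
is balancing and has $\int xw\,dx=x^*$. Under (8), $\int w\Delta\,dx=\bar\theta_R+\tau_R^T(x^*-\mu)$, which gives the interval.

For the second claim, add $u^Tm$ to $\theta_M(m)$, subtract $u^TM^{(0)}$ from $U$, and subtract $u^T(B_1-B_0)(X-x^*)$ from $\theta_R$. The observed data do not change. The new $\tau_R$ is $-(B_1-B_0)^Tu$, and $\bar\theta_R$ increases by $u^T(B_1-B_0)(x^*-\mu)$. Because $x^*-\mu$ is orthogonal to $\ker(B_1-B_0)$, we can choose $u$ so that $(B_1-B_0)^Tu$ is any multiple of $x^*-\mu$. The multiples of length at most $\delta$ fill the interval. $\Box$

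The same interval would thus be needed even if the mediator effects were known to be constant and linear.

The restriction on effect modification can also be replaced by a model for repeated measurements. Suppose that the covariates are measured twice before assignment, as $X^\circ=W+\eta^\circ$ and $X=W+\eta$. Here $W$ is a stable trait and $(\eta^\circ,\eta)$ are transient fluctuations. Conditioning on a symmetric function of repeated measurements follows Altonji and Matzkin (2005).

**Proposition 4:** Assume (1) and $M^{(r)}=S_r(X)+V$, where $B_0$ and $B_1$ have rank $d$ and satisfy (IV-B3). Let $(\eta^\circ,\eta)$ be jointly normal, exchangeable and independent of $(W,\theta_R,\theta_M,V)$, with $\operatorname{Var}(\eta-\eta^\circ)$ nonsingular. Put $\bar X=(X+X^\circ)/2$, and suppose that $s\mapsto E\{\theta_M(s+V)\mid\bar X\}$ is almost surely locally bounded. Then the natural direct and indirect effects are identified, whatever the dependence among $W$, $\theta_R$, $\theta_M$ and $V$.

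**Proof:** The vectors $\eta-\eta^\circ$ and $\eta+\eta^\circ$ are jointly normal and uncorrelated. Hence $Z=(X-X^\circ)/2$ is independent of $(\bar X,\theta_R,\theta_M,V)$. The regression
$$E(M\mid R=r,\bar X,Z)=\alpha_r+B_r(\bar X+Z)+E(V\mid\bar X)$$
identifies $B_0$, $B_1$ and $\alpha_1-\alpha_0$. A common shift of the intercepts is absorbed in $K$. Given $\bar X$, the vector $X=\bar X+Z$ has a positive continuous density on $\mathbb R^q$ and is independent of $(\theta_R,\theta_M,V)$. Thus (IV-B2) holds conditionally, and Theorem 1 identifies $E(\theta_R\mid\bar X)$. Averaging over $\bar X$ gives $\bar\theta_R$. $\Box$

In this design the stable part of every covariate may modify both effects arbitrarily. Neither (IV-A2) nor (IV-A3) is assumed.

## 7. Discussion

Linear mediator effects without selection on gains can be learned from $d$ covariate-by-assignment interactions. We have shown that $d+1$ interactions generically suffice, given overlap, for arbitrary subject-specific response functions with selection on gains. We have also shown that $d$ generically do not suffice at the root-$N$ rate. The relevant check on the first stage is the rank of $B_1-\lambda B_0$ at every $\lambda$. A large first stage $F$ statistic speaks only to $\lambda=1$.

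The count $d+1$ uses the additivity of $r$ and $m$ in (1), which is also part of Small's model. Without it, (2) becomes $\Delta=K_1\circ S_1-K_0\circ S_0$. Any function of $Px$ can then be added to both terms, and excluding nonconstant such functions requires $\tilde d=0$, hence at least $2d$ covariates.

Our results require a correctly specified linear index for the mediators, continuous covariates, and the same function $K$ in both arms. These assumptions can be partly checked, since any two balancing functions must give the same value in (5). We have not determined the most efficient balancing function, or the attainable rates when (IV-B3) fails but the direct effect remains identified. Inference when the first stage is close to violating (IV-B3), which is the counterpart of the weak instrument problem, also remains open.
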